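# A short proof of the hardness of approximate multivariate integration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Koutis: for every fixed $k$, it is NP-hard to approximate within a factor $2^{n^k}$ the integral over the unit cube of a positive, polynomial-time computable $n$-variate function whose logarithm has a polynomially bounded Lipschitz constant. The same construction gives his running-time bound for Hamilton Path, under the hypothesis of a fast black-box integration algorithm.

## 1 Introduction

Let $F$ be a positive function on $C=[0,1]^n$, let $I(F)$ be its integral over $C$, and put $f=\ln F$. Two parameters govern the cost of approximating $I(F)$. They are numbers $\alpha,\beta$ such that

$$|f(X)-f(Y)|\le \alpha\,\|X-Y\|_\infty, \tag{1}$$

$$f(\lambda X+(1-\lambda)Y)\ge \lambda f(X)+(1-\lambda)f(Y)-\beta \tag{2}$$

for all $X,Y\in C$ and $\lambda\in[0,1]$.

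Building on the volume algorithm of Dyer, Frieze and Kannan [4], Applegate and Kannan [1] approximated $I(F)$ in time polynomial in $n$, $\alpha$, $e^{\beta}$, the inverse of the error and the cost of evaluating $F$. Koutis [10] showed that without control of $\beta$ even a very crude approximation is hard. We use his notion of smoothness.

**Definition 1.1.** *The class $\mathcal S_k$ consists of the positive functions that satisfy (1) with $\alpha\le n^k$, where $n$ is the number of variables. The members of $\mathcal S=\bigcup_k\mathcal S_k$ are called smooth.*

A $2^{n^k}$-approximation of $I(F)$ is a number $\hat V$ with $I(F)/R\le\hat V\le R\,I(F)$, where $R=1+2^{n^k}$. Our results therefore hold whether $2^{n^k}$ is read as a ratio or as a relative error. A randomized algorithm must succeed with probability at least $2/3$.

An integration algorithm receives $n$ and valid bounds $\alpha,\beta$. It accesses $F$ as a black box, by evaluating it at rational points with $\mathrm{poly}(n)$ bits. (If running time is measured by the least valid $\alpha,\beta$, take the function $g$ below to be nondecreasing.)

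**Theorem 1.2.** *Fix an integer $k\ge2$. Suppose that a (randomized) black-box algorithm computes $2^{n^k}$-approximations of the integrals of functions in $\mathcal S_{k+3}$ in time $O(\mathrm{poly}(\alpha)2^{g(\beta)})$. Then Hamilton Path on $n$-vertex graphs has (randomized) algorithms with running times*

*(a) $\mathrm{poly}(n)\,2^{g(4n^k)}$, and*

*(b) $O\big(n^{g(n)^{k+3}}\big)$.*

**Corollary 1.3.** *For every fixed integer $k$, computing a $2^{n^k}$-approximation of $I(F)$ for polynomial-time computable $F\in\mathcal S$ is NP-hard.*

Part (b) gives the bound of [10, Theorem 1.2], which is stated there for $k\ge3$ and with an extra factor $\mathrm{poly}(\alpha)$. The corollary is [10, Corollary 1.3]. Part (a) is what the reduction itself yields. It has $\beta=4n^k$, where the reduction of [10] has $\beta=O(n^{k+3}\log n)$.

Part (a) and the corollary also hold for algorithms that may read a program for $F$. For such algorithms, (a) gives the bound $\mathrm{poly}(n)\,n^{g(n)^{k+3}}$ provided that $g(4n^k)\le g(n)^{k+3}\log_2 n$ for large $n$. This covers all positive powers of $\beta$ and of $\log\beta$. For black-box algorithms, (b) needs no growth condition.

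The tools we use are old. Placing a bump on each witness of an NP problem goes back to Ko and Friedman [9, 5], who worked in one variable with additive error; see [8, Example 1.14]. Hiding a bump from a black-box algorithm goes back to Bakhvalov [2], and Holzmüller and Bach [7] use it for integrals of $e^f$. Talwar [11] transfers the hardness of sampling from the discrete cube to continuous potentials in a related way. High powers are used both in [10] and by Baldoni et al. [3], who prove that exact integration of polynomials over a simplex is NP-hard. Fu [6] proves inapproximability for polynomials that may change sign. Our contribution is to observe that a power of a single distance function gives Koutis's theorem, with better parameters and almost no calculation.

Section 2 describes the idea, Section 3 contains the proof, and Section 4 records two variants.

## 2 Overview

The proof in [10] uses $n^2$ variables and a sum with one term for each walk in the graph. It needs a dynamic program to evaluate the sum, and an analysis of the cancellations in walks that repeat a vertex.

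We use $n$ variables and cut the cube into $n^n$ cells, one for each sequence of $n$ vertices. The function equals $1$, except for a tall peak in each cell whose sequence is a Hamilton path. A point lies in at most one cell, so evaluating the function means checking one sequence. If there is no Hamilton path, the integral is exactly $1$. Otherwise, a single peak makes it very large.

## 3 The Proof

### 3.1 The Function $F_W$ and Its Parameters

Let $q,m$ be positive integers and write $[q]=\{1,\dots,q\}$. The *cell* of $v\in[q]^n$ is the open cube
$$B_v=\prod_{i=1}^n\Big(\frac{v_i-1}{q},\frac{v_i}{q}\Big).$$
Given $W\subseteq[q]^n$, let $h(X)$ be the $\ell_\infty$-distance from $X$ to the complement of $\bigcup_{v\in W}B_v$ in $\mathbf R^n$. Define
$$F_W(X)=\big(1+4q\,h(X)\big)^m .$$

No cell meets the boundary of a cell. Hence
$$h(X)=\min_{i}\,\min\Big\{x_i-\frac{v_i-1}{q},\ \frac{v_i}{q}-x_i\Big\}\qquad\text{if }X\in B_v,\ v\in W, \tag{3}$$
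and $h(X)=0$ at all other points.

A distance function is $1$-Lipschitz, and so is $\ln(1+t)$ for $t\ge0$. Thus (1) holds with $\alpha=4qm$. Since $0\le h\le 1/(2q)$, we have $0\le\ln F_W\le m\ln3$. Thus (2) holds with every $\beta\ge m\ln 3$.

### 3.2 Evaluating $F_W$

Given a rational $X\in C$, put $v_i=\lceil qx_i\rceil$. If some $qx_i$ is an integer, or if $v\notin W$, then $F_W(X)=1$. Otherwise use (3). This computes $F_W(X)$ exactly, with at most one membership test in $W$ and in time polynomial in $q$, $m$ and the length of $X$.

### 3.3 The Gap Between the Integrals

If $W=\emptyset$, then $F_W\equiv1$. If $v\in W$, consider the cube of edge $1/(2q)$ concentric with $B_v$. On it $h\ge1/(4q)$, and so $F_W\ge2^m$. Therefore
$$I(F_\emptyset)=1,\qquad\qquad I(F_W)\ge \frac{2^m}{(2q)^{n}}\quad\text{if }W\ne\emptyset. \tag{4}$$

Now let $k\ge2$ and $n\ge4$, and choose $q=n$ and $m=3n^k$. We may take
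$$\alpha=12n^{k+1}\le n^{k+3},\qquad \beta=4n^k,$$
so $F_W\in\mathcal S_{k+3}$. Since $2^{n^k}\ge(2^n)^n\ge(4n)^n\ge16(2n)^n$, the lower bound in (4) is at least $16\cdot 2^{2n^k}>R^2$. Every $2^{n^k}$-approximation $\hat V$ of $I(F_W)$ therefore satisfies
$$\hat V>R\iff W\neq\emptyset. \tag{5}$$

**Proof of Theorem 1.2(a) and Corollary 1.3.** Given a graph on the vertex set $[n]$, let $W$ be the set of sequences in $[n]^n$ that are Hamilton paths. Membership in $W$ is testable in polynomial time, so the graph gives a polynomial-time program for $F_W$. By (5), one approximation of $I(F_W)$ decides whether the graph has a Hamilton path. With $\alpha$ and $\beta$ as above, this takes time $\mathrm{poly}(n)2^{g(4n^k)}$.

Hamilton Path is NP-complete, so the same reduction proves the corollary for $k\ge2$. Smaller values of $k$ only demand a better approximation. ∎

**Proof of Theorem 1.2(b).** We show that the hypothesis forces $g$ to be so large that exhaustive search meets the bound.

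Let $b$ be large and put $d=\lfloor(b/4)^{1/k}\rfloor$. Use the functions above in dimension $d$, for which $\beta=b$ is valid. The algorithm makes at most $T=\mathrm{poly}(d)2^{g(b)}$ evaluations. When it runs on $F_\emptyset$, some one of the $d^d$ cells, say $B_v$, is queried with probability at most $T/d^d$. Unless this happens, the run on $F_{\{v\}}$ with the same random bits is identical. By (5), the probabilities of the event $\hat V>R$ in the two runs differ by at least $1/3$. Hence $T\ge d^d/3$, and for all large $b$,
$$g(b)\ge d\log_2d-O(\log d)\ge 2(d+1)\ge b^{1/k}.$$
It follows that $g(n)^{k+3}\ge n^{1+3/k}$ for large $n$. Checking all $n^n$ vertex sequences takes time $n^{n+O(1)}=O\big(n^{g(n)^{k+3}}\big)$. ∎

## 4 Conclusions

The graph entered the proof only through a membership test, so other witness sets can be used. Take $q=2$ and $m=5n$, and let $W$ encode the satisfying assignments of a 3-CNF formula in $n$ variables. Then $\alpha=40n$ and $\beta=6n$ are valid, and by (4) the integral is either $1$ or at least $8^n$. A $2^n$-approximation algorithm with running time $\mathrm{poly}(\alpha)2^{o(\beta)}$ would thus solve 3-SAT in time $2^{o(n)}$. So the factor $e^{O(\beta)}$ in [1] cannot be lowered to $2^{o(\beta)}$ unless 3-SAT has a randomized $2^{o(n)}$ algorithm. The corresponding remark in [10] concerns exponents below $\beta^{1/6}$.

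The integrands of [10] are rational functions, while ours are continuous and piecewise polynomial. Definition 1.1 asks for no derivatives, but they are easy to supply. Fix a $C^\infty$ function $\varphi:\mathbf R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. Replace $4qh(X)$ by
$$\sum_{v\in W}\ \prod_{i=1}^n\varphi(qx_i-v_i+1).$$
The terms have disjoint supports, so (4) and the bound on $\beta$ still hold. With the parameters of Section 3.3 we get $\alpha=O(nqm)=O(n^{k+2})$, so the function lies in $\mathcal S_{k+3}$ for large $n$. For polynomial-time computable $\varphi$, its values can be computed to any prescribed number of bits in polynomial time, though no longer exactly.
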